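\documentclass[reqno]{amsart}

\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[Trainable parameters in two hidden layer networks]{On the number of trainable parameters in two hidden layer neural networks with a smooth activation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $d \ge 2$. We prove that if a two hidden layer network of fixed size with a $C^\infty$ activation function approximates all continuous functions on $[0,1]^d$, uniformly or in $L^r$ with $1 \le r < \infty$, then at least $d-1$ neurons of its first layer have a trainable parameter. This holds however many fixed neurons there are, and the bound is attained in each of these norms. For specially constructed $C^\infty$ activation functions, all parameters can be fixed except $d-1$ thresholds in the $L^r$ case, which is optimal, and except $d$ thresholds in the uniform case. Our uniform constructions of this kind have a second layer of size exponential in $d$. If a third hidden layer or a locally Lipschitz activation function is allowed, a single trainable threshold suffices.
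\end{abstract}

\maketitle

\section{Introduction} \label{sec:introduction}

A neural network is trained by adjusting its weights and thresholds, and every parameter that can be fixed in advance is one fewer to learn and to store. It is therefore natural to ask how many parameters can be fixed before the universal approximation property is lost. We study this question for the two hidden layer feedforward neural network (TLFN) model. With $k$ neurons in the first layer, $m$ neurons in the second layer and an activation function $\sigma$, it computes
\begin{equation} \label{eq:tlfn}
  F(\mathbf{x}) = e_0 + \sum_{p=1}^{m} e_p \, \sigma \left( \sum_{j=1}^{k} c_{pj} \, \sigma(\mathbf{w}^{j} \cdot \mathbf{x} - \theta_j) - \zeta_p \right), \qquad \mathbf{x} \in \mathbb{R}^d.
\end{equation}

In the classical density theorems, such as those of Cybenko~\cite{C89} and of Leshno, Lin, Pinkus and Schocken~\cite{LLPS93}, the network grows as the error decreases. In that regime much can be fixed. Williams et al.~\cite{W25} showed that wide networks with random weights need only their thresholds to be learned. Shen, Yang and Zhang~\cite{SYZ22} approximated H\"older functions by deep ReLU networks in which only three parameters depend on the target function. In both cases the size of the network depends on the accuracy.

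For $d \ge 2$, one hidden layer of fixed size is never sufficient (see \cite{LP93, CWW26}). Maiorov and Pinkus~\cite{MP99} deduced from the Kolmogorov superposition theorem~\cite{K57} that two hidden layers of fixed size are sufficient for a specially designed activation function, and Ismailov~\cite{I14} reduced the size. Guliyev and Ismailov~\cite{GI18} then constructed a computable, infinitely differentiable, sigmoidal $\sigma$ for which the weights $\mathbf{w}^j$ can also be fixed, namely as coordinate vectors. When their network is written in the form (\ref{eq:tlfn}), its first layer has $d(2d+1)$ neurons (see~\cite{CWW26} on the two ways of counting). The thresholds of all these neurons, and the weights leading out of them, still depend on the target function and the accuracy.

Deeper networks of fixed size with elementary activation functions were found by Yarotsky~\cite{Y21} and by Zhang, Shen and Yang~\cite{ZSY22}. Maiti, Michelle and Yang~\cite{MMY24} reduced the number of distinct parameters to $O(d)$ by repeating subnetworks. Recently Cheng, Wang and Wang~\cite{CWW26} proved that $d+1$ is the least number of hidden neurons for uniform approximation with a locally integrable activation function. They attained this number uniformly with a discontinuous activation function, and in $L^r$ with a continuous one. In their basic network the values of the target function are stored in a single threshold, but the weights of all layers change with the accuracy. Their lower bound counts neurons whether they are trained or not.

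These results leave the following questions about TLFNs of fixed size with a smooth activation function.
\begin{enumerate}
  \item Can the thresholds of the first layer be fixed along with its weights? If not, how many neurons of this layer must remain trainable?
  \item Can the second layer and the output layer be fixed?
  \item How many trainable parameters are needed in total?
\end{enumerate}
We show that for $d \ge 2$ exactly $d-1$ neurons of the first layer must remain trainable. The lower bound allows any number of fixed neurons, and one explicit function proves it for all $C^\infty$ activation functions at once. The bound is attained by the activation function of~\cite{GI18}. The answer to (2) is affirmative for suitable unbounded activation functions. The answer to (3) is exactly $d-1$ in $L^r$, $1 \le r < \infty$. In the uniform norm it is $d-1$ or $d$, and we do not decide between these two values. The uniform constructions just mentioned use exponentially many neurons in the second layer.

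Finally, we show that one trainable parameter suffices if there are three hidden layers, or if $\sigma$ is only required to be locally Lipschitz. Thus fixing parameters, which in~\cite{GI18} separated two hidden layers from one, also separates three hidden layers from two when $\sigma$ is smooth and $d \ge 3$.

Several of our tools are classical. The lower bound starts from the elimination of arbitrary functions by differentiation, which goes back to Hilbert and Ostrowski~\cite{O20}. Its closest predecessor is the theorem of Vitushkin and Henkin~\cite{VH67} on superpositions with \emph{fixed} smooth inner functions. Our inner functions vary and may degenerate, so we need an argument that survives passage to a limit. Storing a dense sequence of functions along the graph of $\sigma$ is the idea of~\cite{MP99, GI18}. We also use the category method of Hedberg and Kahane~\cite{H71, K75}, the numbering of grid cells as in~\cite{Y21, CWW26}, and differentiation with respect to weights as in~\cite{LLPS93}.

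\section{The main result} \label{sec:result}

Put $I = [0,1]$. By a \emph{TLFN model} we mean a family of functions (\ref{eq:tlfn}) on $I^d$ in which $\sigma$, $k$, $m$ and the values of some parameters are fixed, while the other parameters run over $\mathbb{R}$. The latter are called \emph{trainable}. Each threshold and each component of a weight counts as a separate parameter. The $j$-th neuron of the first layer is called trainable if $\theta_j$ or a component of $\mathbf{w}^j$ is trainable, and \emph{fixed} otherwise. Models with three hidden layers are defined in the same way.

Choose a sequence $\omega_1, \omega_2, \ldots$ which is dense in the unit sphere of $\mathbb{R}^d$, and consider the continuous function
\begin{equation*}
  f_0(\mathbf{x}) := \sum_{n=1}^{\infty} 2^{-n} \cos (2^n \omega_n \cdot \mathbf{x}).
\end{equation*}

\begin{theorem} \label{thm:main}
Let $d \ge 2$ and $1 \le r < \infty$.
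\begin{enumerate}
\item[(a)] Suppose a TLFN model has an activation function $\sigma \in C^\infty(\mathbb{R})$ and at most $d-2$ trainable neurons in the first layer. Then $f_0$ does not belong to its closure in $L^1(I^d)$, and the model is nowhere dense both in $C(I^d)$ and in $L^r(I^d)$. Here $k$ and $m$ are arbitrary, and all the parameters $c_{pj}$, $\zeta_p$, $e_p$ may be trainable.

\item[(b)] There is a computable $\sigma \in C^\infty(\mathbb{R})$ for which the functions
\begin{equation*}
  \sigma \left( \sigma(x_1) + \sum_{q=2}^{d} \sigma(x_q - \theta_q) \right), \qquad \theta_2, \ldots, \theta_d \in \mathbb{Z},
\end{equation*}
are dense in $L^r(I^d)$.

\item[(c)] Let $m = 2^{2d+1} d$. There are a computable $\sigma \in C^\infty(\mathbb{R})$ and fixed numbers $a_{pq}$, $c_{pq}$ for which the functions
\begin{equation*}
  \sum_{p=1}^{m} \sigma \left( \sum_{q=1}^{d} a_{pq} \, \sigma(x_q) + \sum_{q=1}^{d} c_{pq} \, \sigma(x_q - \theta_q) \right), \qquad \theta_1, \ldots, \theta_d \in \mathbb{Z},
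\end{equation*}
are dense in $C(I^d)$.

\item[(d)] Let $m = 2^{12d}$, and let $\sigma$ be the smooth sigmoidal function constructed in~\cite{GI18} for the interval $I$. Then the functions
\begin{equation*}
  e_0 + \sum_{p=1}^{m} e_p \, \sigma \left( \sum_{q=1}^{d} a_{pq} \, \sigma(x_q) + \sum_{q=2}^{d} c_{pq} \, \sigma(x_q - \theta_q) - \zeta_p \right),
\end{equation*}
where $e_p$, $a_{pq}$, $c_{pq}$, $\zeta_p$ and $\theta_2, \ldots, \theta_d$ are trainable, are dense in $C(I^d)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (a). Step 3 constructs the activation functions for (b) and (c), which are proved in Steps 4 and 5. Steps 6--8 prove (d).

\medskip
1. We show that every function of the model in (a) satisfies a nontrivial linear differential equation, taken from a finite-dimensional space that depends only on the model.

Put $J := 2m$ and $\Omega := (0,1)^d$. The outputs of the fixed neurons of the first layer, together with their partial derivatives of order at most $J$, form a finite set $\mathcal{E} \subset C^\infty(\Omega)$. Let $\mathcal{A}$ be the space of functions on $\Omega$ which are polynomials of degree at most $mJ^2$ in the elements of $\mathcal{E}$. Let $\mathcal{D}$ be the space of operators $\sum_{|\gamma| \le J} a_\gamma \partial^\gamma$ with all $a_\gamma \in \mathcal{A}$. This space is finite-dimensional and does not depend on the trainable parameters.

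Take a function $F$ of the model and write it as $F = e_0 + \sum_p e_p \sigma(h_p)$. There are linearly independent vectors $\mathbf{v}_1$, $\mathbf{v}_2$ orthogonal to the weights $\mathbf{w}^j$ of all trainable neurons of the first layer, because there are at most $d-2$ such neurons. For $\alpha = (\alpha_1, \alpha_2)$ set
\begin{equation*}
  D^\alpha := (\mathbf{v}_1 \cdot \nabla)^{\alpha_1} (\mathbf{v}_2 \cdot \nabla)^{\alpha_2}.
\end{equation*}
If $1 \le |\alpha| \le J$, then $D^\alpha$ annihilates the outputs of these neurons, so $D^\alpha h_p$ is a linear combination of elements of $\mathcal{E}$. By the chain rule,
\begin{equation} \label{eq:chain}
  D^\alpha F = \sum_{p=1}^{m} \sum_{i=1}^{J} M_{\alpha, (p,i)} \, e_p \, \sigma^{(i)}(h_p), \qquad 1 \le |\alpha| \le J,
\end{equation}
where each $M_{\alpha,(p,i)}$ is a polynomial of degree at most $J$ in the elements of $\mathcal{E}$. The matrix $M(\mathbf{x})$ has $J(J+3)/2 = 2m^2 + 3m$ rows and only $mJ = 2m^2$ columns.

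Let $\rho \le mJ$ be the largest rank of $M(\mathbf{x})$ for $\mathbf{x} \in \Omega$. Select a $\rho \times \rho$ submatrix whose determinant is not identically zero, and adjoin one more row to it. Let $A_\alpha$ be the $\rho \times \rho$ minors of the resulting $(\rho+1) \times \rho$ matrix, indexed by the omitted row and taken with alternating signs. If $\rho = 0$, this means one row with $A_\alpha = 1$. For every column $(p,i)$, the sum $\sum_\alpha A_\alpha M_{\alpha,(p,i)}$ is, up to sign, a determinant of order $\rho+1$ formed from rows and columns of $M$. Hence it vanishes on $\Omega$. By (\ref{eq:chain}), the operator $L := \sum_\alpha A_\alpha D^\alpha$ satisfies $LF = 0$.

All $A_\alpha$ lie in $\mathcal{A}$, so $L \in \mathcal{D}$. Moreover $L \ne 0$, since some $A_\alpha$ is not identically zero and the operators $D^\alpha$ are linearly independent.

\medskip
2. Suppose that functions $F_n$ of the model converge to $f$ in $L^1(I^d)$. Fix a norm on $\mathcal{D}$ and choose $L_n \in \mathcal{D}$ of norm one with $L_n F_n = 0$. A subsequence of $L_n$ converges to a nonzero operator $L = \sum_\gamma a_\gamma \partial^\gamma \in \mathcal{D}$. Write $L^t \chi := \sum_\gamma (-1)^{|\gamma|} \partial^\gamma (a_\gamma \chi)$. For $\chi \in C_c^\infty(\Omega)$ we have $\int F_n L_n^t \chi = 0$, and $L_n^t \chi \to L^t \chi$ uniformly along the subsequence. Therefore
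\begin{equation} \label{eq:weak}
  \int_\Omega f \, L^t \chi \, d\mathbf{x} = 0, \qquad \chi \in C_c^\infty(\Omega).
\end{equation}

We claim that (\ref{eq:weak}) is impossible for $f = u + \tau f_0$, where $u$ is a polynomial and $\tau \ne 0$. The computation is the usual one for wave front sets (cf.~\cite[Section 8.3]{H83}). Let $\nu$ be the largest $|\gamma|$ for which $a_\gamma \not\equiv 0$. Fix $\psi \in C_c^\infty(\Omega)$ and put $\xi_n := 2^n \omega_n$. Then
\begin{equation*}
  L^t \bigl( \psi e^{-\mathrm{i} \xi_n \cdot \mathbf{x}} \bigr) = 2^{n\nu} B_n(\mathbf{x}) e^{-\mathrm{i} \xi_n \cdot \mathbf{x}}, \qquad B_n = \mathrm{i}^{\nu} \psi \sum_{|\gamma| = \nu} a_\gamma \omega_n^\gamma + O(2^{-n}).
\end{equation*}
The functions $B_n$ vanish outside the support of $\psi$, and their derivatives of each order are bounded uniformly in $n$.

Expand $f_0(\mathbf{x}) e^{-\mathrm{i} \xi_n \cdot \mathbf{x}}$ into exponentials. The constant term is $2^{-n-1}$. All other frequencies have length at least $2^{n-1}$, and their coefficients sum to at most $1$. Integrating by parts twice in these terms, and in the term containing $u$, we obtain from (\ref{eq:weak}) that
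\begin{equation*}
  0 = \int_\Omega f B_n e^{-\mathrm{i} \xi_n \cdot \mathbf{x}} \, d\mathbf{x} = \tau \, 2^{-n-1} \int_\Omega B_n \, d\mathbf{x} + O(4^{-n}).
\end{equation*}
Thus $\int B_n \to 0$. Every unit vector $\omega$ is a limit of a subsequence of $\omega_n$, so $\sum_{|\gamma| = \nu} \omega^\gamma \int \psi a_\gamma = 0$ for all $\omega$ and all $\psi$. Hence $a_\gamma \equiv 0$ whenever $|\gamma| = \nu$, contrary to the choice of $\nu$.

So none of the functions $u + \tau f_0$ lies in the $L^1$ closure of the model. Since these functions are dense in $C(I^d)$ and in $L^r(I^d)$, part (a) follows.

\medskip
3. We now construct an activation function that lets the thresholds of the first layer select the functions computed in both layers.

Let $s_1, \ldots, s_m$ be bounded functions on $I^d$, and let $q(1), \ldots, q(n)$ be indices from $\{1, \ldots, d\}$. Let $c_{pi}$, $1 \le p \le m$, $1 \le i \le n$, be computable numbers such that the sums
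\begin{equation*}
  \kappa_p := \sum_{i=1}^{n} c_{pi}
\end{equation*}
are nonzero and pairwise distinct. We claim that there is a computable $\sigma \in C^\infty(\mathbb{R})$, with $\sigma(t) = t$ on $I$, which has the following property. For any polynomials $\psi_1, \ldots, \psi_n$, $g_1, \ldots, g_m$ with rational coefficients there is a positive integer $R$ such that $\sigma \equiv R$ on $[R, R+1]$ and
\begin{equation} \label{eq:storage}
\begin{split}
  \sum_{p=1}^{m} \sigma & \left( s_p(\mathbf{x}) + \sum_{i=1}^{n} c_{pi} \, \sigma(x_{q(i)} + R + 2i) \right) \\
  & = \sum_{p=1}^{m} g_p \left( s_p(\mathbf{x}) + \sum_{i=1}^{n} c_{pi} \, \psi_i(x_{q(i)}) \right), \qquad \mathbf{x} \in I^d.
\end{split}
\end{equation}

Fix a positive rational $\delta$ smaller than all $|\kappa_p|$ and all $|\kappa_p - \kappa_{p'}|$ with $p \ne p'$. Start with $\sigma(t) := t$ on $I$, enumerate the tuples of polynomials, and treat them in turn. For the current tuple, choose an integer $R$ such that all intervals used so far lie in $[-R+1, R-1]$. Choose an integer $B$ bounding the absolute values of the arguments of $g_1, \ldots, g_m$ in (\ref{eq:storage}), and an integer $K > (2B + R + 2n + 3)/\delta$. Define
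\begin{align*}
  \sigma(t) &:= R, && t \in [R, R+1], \\
  \sigma(t) &:= K + \psi_i(t - R - 2i), && t \in [R + 2i, R + 2i + 1], \quad i = 1, \ldots, n, \\
  \sigma(t) &:= g_p(t - \kappa_p K), && t \in [\kappa_p K - B, \kappa_p K + B], \quad p = 1, \ldots, m.
\end{align*}
The $p$-th outer argument on the left of (\ref{eq:storage}) equals the argument of $g_p$ plus $\kappa_p K$. Hence (\ref{eq:storage}) holds.

Any two of the intervals used in this process are at distance at least $1$. Multiply the polynomial assigned to each interval by a standard smooth cutoff function, equal to $1$ on that interval and to $0$ outside its $1/3$-neighborhood. The sum of these products is locally finite and defines $\sigma \in C^\infty(\mathbb{R})$. All the choices can be made effectively, so $\sigma$ is computable.

\medskip
4. To prove (b), it is enough to approximate a continuous function $f$. Take an integer $N \ge 2$ and $0 < \eta < 1$. For $q = 2, \ldots, d$ let $\psi_q \in C(I)$ be equal to $2 N^{q-2} i$ on $[i/N, (i+1-\eta)/N]$, $i = 0, \ldots, N-1$. Put
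\begin{equation*}
  g \left( t + 2 \sum_{q=2}^{d} N^{q-2} i_q \right) := f \left( t, \frac{i_2}{N}, \ldots, \frac{i_d}{N} \right), \qquad t \in I, \quad 0 \le i_q < N.
\end{equation*}
This defines $g$ on disjoint closed intervals. Extend it continuously to $\mathbb{R}$ with $|g| \le \|f\|_\infty$. Outside a set of measure at most $d\eta$, the function $g(x_1 + \sum_{q \ge 2} \psi_q(x_q))$ differs from $f$ by at most the largest oscillation of $f$ on a cube of side $1/N$. So it tends to $f$ in $L^r$ as $N \to \infty$ and $\eta \to 0$.

With an arbitrarily small uniform error, we may replace first the $\psi_q$ and then $g$ by polynomials with rational coefficients. Now apply Step 3 with $m = 1$, $s_1 = x_1 = \sigma(x_1)$, $n = d-1$, $q(i) = i+1$ and $c_{1i} = 1$. This proves (b).

\medskip
5. For (c) we need a superposition theorem in which each variable enters through only one nonlinear function.

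Let $Y$ be the set of nondecreasing $1$-Lipschitz functions $\phi$ on $I$ with $\phi(0) = 0$. It is a complete metric space in the uniform metric. Write $\phi^0(t) := \phi(t)$ and $\phi^1(t) := t - \phi(t)$. Put $T := 2^{d+1} d$, so that $m = 2^d T$. Fix vectors $\lambda_1, \ldots, \lambda_T \in \mathbb{R}^d$ whose components $\lambda_{jq}$ are computable and algebraically independent over $\mathbb{Q}$. By the Lindemann--Weierstrass theorem, exponentials of square roots of distinct primes will do. For $S \in \{0,1\}^d$ define
\begin{equation*}
  \Phi_S(\mathbf{x}) := \bigl( \phi^{S_1}(x_1), \ldots, \phi^{S_d}(x_d) \bigr).
\end{equation*}
Let $V_\phi$ be the linear space of all sums
\begin{equation} \label{eq:V}
  \sum_{S \in \{0,1\}^d} \sum_{j=1}^{T} g_{S,j} \bigl( \lambda_j \cdot \Phi_S(\mathbf{x}) \bigr), \qquad g_{S,j} \in C(\mathbb{R}).
\end{equation}
We claim that $V_\phi$ is dense in $C(I^d)$ for some $\phi \in Y$.

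For $f \in C(I^d)$ with $\|f\|_\infty = 1$, the set
\begin{equation*}
  U_f := \{ \phi \in Y : \operatorname{dist}(f, V_\phi) < 1 - 2^{-d-2} \}
\end{equation*}
is open. It suffices to show that it is dense. Indeed, by the Baire theorem some $\phi$ then belongs to $U_f$ for all $f$ in a countable dense subset of the unit sphere. By the Riesz lemma, the closure of this $V_\phi$ cannot be a proper subspace.

Call $\phi \in Y$ a \emph{staircase} if its slope is alternately $1$ and $0$ on the segments of a partition of $I$ with rational endpoints. Staircases with arbitrarily short segments are dense in $Y$. To see this, approximate a given element of $Y$ at the points $i/N$ by rational values whose increments lie strictly between $0$ and $1/N$, and use the slopes $1$ and $0$ on each $[i/N, (i+1)/N]$. Call a product of $d$ closed segments of the partition a \emph{cell}. We show that a staircase $\phi$ belongs to $U_f$ as soon as the oscillation of $f$ on every cell is less than $2^{-d-3}$.

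Each cell has a unique type $S$, for which $\Phi_S$ is constant on it. Let $Z_S \subset \mathbb{Q}^d$ be the set of values of $\Phi_S$ on the cells of type $S$. Since $\phi^0$ and $\phi^1$ are nondecreasing and the slopes alternate, the preimage under $\Phi_S$ of a point of $Z_S$ is exactly one cell. Each form $\mathbf{z} \mapsto \lambda_j \cdot \mathbf{z}$ is injective on $\mathbb{Q}^d$. We also have
\begin{equation} \label{eq:hits}
  \# \{ j : \lambda_j \cdot \mathbf{y} \in \lambda_j \cdot Z_S \} \le d \qquad \text{for } \mathbf{y} \in \mathbb{R}^d \setminus Z_S.
\end{equation}
Indeed, suppose that $\lambda_j \cdot \mathbf{y} = \lambda_j \cdot \mathbf{z}_j$ with $\mathbf{z}_j \in Z_S$ for $d+1$ indices $j$. Then the determinant with the rows $(\lambda_j, \lambda_j \cdot \mathbf{z}_j)$ is zero. It is a polynomial in the $\lambda_{jq}$ with rational coefficients, so it vanishes identically. Substitute the $q$-th coordinate vector for both $\lambda_j$ and $\lambda_{j'}$, and the other coordinate vectors for the remaining $d-1$ vectors. We obtain $z_{jq} = z_{j'q}$. Thus all the $\mathbf{z}_j$ coincide. As any $d$ of the vectors $\lambda_j$ are linearly independent, $\mathbf{y} = \mathbf{z}_j \in Z_S$. This proves (\ref{eq:hits}).

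For small $\eta > 0$, let $g_{S,j}$ be a sum of disjoint tent functions of half-width $\eta$, one for each $\mathbf{z} \in Z_S$. The tent for $\mathbf{z}$ is centered at $\lambda_j \cdot \mathbf{z}$, and its height is $1/m$ times the value of $f$ at the center of the cell $\Phi_S^{-1}(\mathbf{z})$. Denote the resulting sum (\ref{eq:V}) by $G_\eta$. If $\phi \notin U_f$, then there are $\eta_n \to 0$ and points $\mathbf{x}_n \to \mathbf{x}$ such that
\begin{equation} \label{eq:far}
  |f(\mathbf{x}_n) - G_{\eta_n}(\mathbf{x}_n)| \ge 1 - 2^{-d-2}.
\end{equation}
For large $n$, a tent of $g_{S,j}$ can contribute to $G_{\eta_n}(\mathbf{x}_n)$ only if it is centered at $\lambda_j \cdot \Phi_S(\mathbf{x})$. There are two kinds of such terms.

If $\Phi_S(\mathbf{x}) \notin Z_S$, we use (\ref{eq:hits}). There are at most $2^d d = T/2$ such terms in all, and each has absolute value at most $1/m$.

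If $\Phi_S(\mathbf{x}) \in Z_S$, the tent belongs to a cell containing $\mathbf{x}$. For large $n$ the term then differs from $\tau f(\mathbf{x}_n)/m$ by at most $2^{-d-3}/m$, where $\tau \in [0,1]$ is the value of the tent normalized to height one. Moreover, $\mathbf{x}_n$ lies in some cell, which for large $n$ also contains $\mathbf{x}$. The $T$ terms belonging to this cell have $\tau = 1$.

Since $T/m = 2^{-d}$, it follows that
\begin{equation*}
  |G_{\eta_n}(\mathbf{x}_n) - \tau_n f(\mathbf{x}_n)| \le 2^{-d-1} + 2^{-d-3} \qquad \text{for some } \tau_n \in [2^{-d}, 1].
\end{equation*}
Hence the left side of (\ref{eq:far}) is at most $1 - 3 \cdot 2^{-d-3}$. This contradiction proves the claim.

Now index the pairs $(S,j)$ by $p = 1, \ldots, m$, and put $a_{pq} := S_q \lambda_{jq}$ and $c_{pq} := (1 - 2S_q) \lambda_{jq}$. Then
\begin{equation*}
  \lambda_j \cdot \Phi_S(\mathbf{x}) = \sum_{q=1}^{d} a_{pq} x_q + \sum_{q=1}^{d} c_{pq} \phi(x_q).
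\end{equation*}
The sums $\sum_q c_{pq}$ are nonzero and pairwise distinct by algebraic independence. Approximate $\phi$ and then the $g_{S,j}$ by polynomials with rational coefficients. Apply Step 3 with $n = d$, $q(i) = i$ and $s_p = \sum_q a_{pq} x_q = \sum_q a_{pq} \sigma(x_q)$. This proves (c), with $\theta_q = -R - 2q$.

\medskip
6. In (d) one variable has no trainable neuron, and a different construction is needed. We build a staircase-like curve on which polynomials of bounded degree form an approximate partition of unity. Each of them is concentrated where one of the two coordinates is almost constant.

Let $0 < \eta < 1/4$, and consider the polynomials
\begin{align*}
  P(t,v) &:= \bigl( \eta^{-2} \, t v (1-v) \bigr)^2 + 4v(1-v), \\
  Q(t,v) &:= 1 - (t+1)^3 P(t,v) + t^3 P(t+1, v+1),
\end{align*}
which have degree at most $9$. Define a continuous nondecreasing function $v = v_\eta(t)$ as follows. Its graph contains the arc
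\begin{equation*}
  t = \eta^2 \left( \frac{1}{1-v} - \frac{1}{v} \right), \qquad \eta \le v \le 1 - \eta,
\end{equation*}
on which $|t| < \eta$. Join the ends of this arc by straight segments to $(-2\eta, 0)$ and $(2\eta, 1)$. Put $v = 0$ on $[-1/2, -2\eta]$ and $v = 1$ on $[2\eta, 1/2]$, and extend by $v_\eta(t+1) = v_\eta(t) + 1$. Note that $v_\eta(0) = 1/2$.

On the arc we have $t v(1-v) = \eta^2 (2v-1)$, so $P = 1$ there. Also, $P = 0$ when $v \in \{0,1\}$. On the two joining segments, $|t| \le 2\eta$ and $v(1-v) \le \eta$. Thus, on the part of the graph with $|t| \le 1/2$,
\begin{equation} \label{eq:P}
  |t| \, v(1-v) \le 2\eta^2, \qquad 0 \le P(t,v) \le 5.
\end{equation}

Next consider $Q$ on the part of the graph with $|v| < 1/2$, that is, with $-1 < t < 0$. If $v = 0$, then $Q = 1$. If $0 < v < 1/2$, then $|t| < 2\eta$, and $|t| v \le 4\eta^2$ by (\ref{eq:P}). This gives $t^2 |P(t+1,v+1)| \le 6^2 + 3$. If $-1/2 < v < 0$, then in the same way $t + 1 < 2\eta$, $(t+1)|v| \le 4\eta^2$ and $(t+1)^2 |P(t,v)| \le 6^2 + 3$. Consequently, with absolute implied constants,
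\begin{equation} \label{eq:Q}
  Q(t,v) = \begin{cases} 1 - P(t,v) + O(\eta), & 0 < v < 1/2, \\ 1 - P(t+1,v+1) + O(\eta), & -1/2 < v < 0. \end{cases}
\end{equation}

For $i \in \mathbb{Z}$ and $v = v_\eta(t)$, put
\begin{align*}
  P_i(t) &:= P(t-i, v-i) \quad \text{if } |t-i| < 1/2, \\
  Q_i(t) &:= Q(t-i, v-i) \quad \text{if } |v-i| < 1/2,
\end{align*}
and let these functions be zero elsewhere. They have the following properties.
\begin{enumerate}
  \item[(i)] $P_i$ and $Q_i$ vanish for $|t - i| \ge 1$, and $\sum_i (|P_i| + |Q_i|) \le 9 + O(\eta)$.
  \item[(ii)] $\sum_i (P_i + Q_i) = 1 + O(\eta)$.
  \item[(iii)] $P_i(t) = 0$ if $|t - i| \ge 2\eta$, and $Q_i(t) = O(\eta)$ if $|v - i| \ge \eta$.
\end{enumerate}
Indeed, at each point at most one $P_i$ and at most one $Q_i$ is nonzero. If $v$ is an integer, then all $P_i$ vanish and one $Q_i$ equals $1$. If $v - 1/2$ is an integer, then all $Q_i$ vanish and one $P_i$ equals $1$. In the remaining cases (i) and (ii) follow from (\ref{eq:P}) and (\ref{eq:Q}). Property (iii) holds because $P = 0$ on the horizontal parts of the graph with $|t| \le 1/2$, and $P = 1$ on the arc.

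\medskip
7. For $1 \le l \le d$ and functions $\phi_2, \ldots, \phi_l \in C(I)$, write
\begin{equation*}
  \mathbf{z} = \bigl( u_1, u_2, \phi_2(u_2), \ldots, u_l, \phi_l(u_l) \bigr) \in \mathbb{R}^{2l-1}, \qquad \mathbf{u} \in I^l.
\end{equation*}
We prove the following by induction on $l$. For every finite family in $C(I^l)$ and every $\varepsilon > 0$, there are $\phi_2, \ldots, \phi_l$ and linear forms $\ell_1, \ldots, \ell_{2^{l-1}}$ such that each member of the family is uniformly within $\varepsilon$ of a function
\begin{equation} \label{eq:multipliers}
  \sum_{p=1}^{2^{l-1}} \ \sum_{|\gamma| \le 9(l-1)} g_{p\gamma} \bigl( \ell_p(\mathbf{z}) \bigr) \, \mathbf{z}^\gamma, \qquad g_{p\gamma} \in C_c(\mathbb{R}).
\end{equation}
Here only the $g_{p\gamma}$ depend on the member of the family.

The case $l = 1$ is trivial. Given a finite family in $C(I^{l+1})$, put $\varepsilon' := \varepsilon/20$. Choose $N$ so that each member $f$ changes by at most $\varepsilon'$ when $u_{l+1}$ changes by at most $1/N$. Apply the induction hypothesis with the error $\varepsilon'$ to all the sections $f(\cdot, i/N)$, $i = 0, \ldots, N$, of all the members at once.

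For a member $f$, let $E_i(\mathbf{u}, \tau)$ be the approximant (\ref{eq:multipliers}) of $f(\cdot, i/N)$ with every $\ell_p(\mathbf{z})$ replaced by $\ell_p(\mathbf{z}) + \tau$. These finitely many functions are continuous and compactly supported on $I^l \times \mathbb{R}$. Choose $\Lambda$ so that all of them vanish for $|\tau| \ge \Lambda/2$. None of these choices involves $\eta$.

Put $t := N u_{l+1}$ and $v := \phi_{l+1}(u_{l+1}) := v_\eta(t)$, and define
\begin{equation*}
  G := \sum_{i=0}^{N} \Bigl[ P(t-i, v-i) \, E_i \bigl( \mathbf{u}, \Lambda(t-i) \bigr) + Q(t-i, v-i) \, E_i \bigl( \mathbf{u}, \Lambda(v-i) \bigr) \Bigr].
\end{equation*}
Expanding $P$ and $Q$ into monomials shows that $G$ has the form (\ref{eq:multipliers}) for $l+1$, with the $2^l$ linear forms $\ell_p + \Lambda t$ and $\ell_p + \Lambda v$.

By the choice of $\Lambda$, the polynomial factors in $G$ may be replaced by $P_i(t)$ and $Q_i(t)$. The functions $E_i$ are bounded and uniformly continuous, so (i) and (iii) give
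\begin{equation*}
  G = \sum_{i=0}^{N} \bigl( P_i(t) + Q_i(t) \bigr) E_i(\mathbf{u}, 0) + o(1)
\end{equation*}
uniformly as $\eta \to 0$. If $P_i(t)$ or $Q_i(t)$ is nonzero, then $|t - i| < 1$. In that case $0 \le i \le N$ and $|E_i(\mathbf{u},0) - f(\mathbf{u}, u_{l+1})| \le 2\varepsilon'$. By (i) and (ii), $\|G - f\|_\infty \le 18 \varepsilon' + o(1)$. A sufficiently small $\eta$ therefore serves all the members of the family, and the induction is complete.

\medskip
8. It remains to turn (\ref{eq:multipliers}) with $l = d$ into a network. Choose $H$ with $H^{(|\gamma|)} = g_{p\gamma}$. Then
\begin{equation*}
  g_{p\gamma} \bigl( \ell_p(\mathbf{z}) \bigr) \, \mathbf{z}^\gamma = \partial_{\mathbf{c}}^\gamma H \bigl( \ell_p(\mathbf{z}) + \mathbf{c} \cdot \mathbf{z} \bigr) \big|_{\mathbf{c} = 0}.
\end{equation*}
On bounded sets of $\mathbf{z}$, this derivative is the uniform limit of the forward difference quotients with step $\delta \to 0$. Such a quotient is a sum of continuous functions of the forms $\ell_p(\mathbf{z}) + \delta \beta \cdot \mathbf{z}$, where $\beta \le \gamma$ is a multi-index. Use the same $\delta$ for all terms, and collect those with the same $p$ and $\beta$. The number of forms is at most $2^{d-1} \binom{11d-10}{2d-1} \le 2^{12d} = m$. Hence the functions
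\begin{equation} \label{eq:ridge}
  \sum_{p=1}^{m} H_p \left( \sum_{q=1}^{d} a_{pq} u_q + \sum_{q=2}^{d} c_{pq} \phi_q(u_q) \right),
\end{equation}
with continuous $H_p$, $\phi_q$ and real $a_{pq}$, $c_{pq}$, are dense in $C(I^d)$.

We use two properties of the function $\sigma$ from~\cite{GI18}, both established in the proof of Theorem 2.1 there, with $s = 1$. It is strictly increasing on $I$, and the functions $\alpha \sigma(t - \theta) + \alpha'$ with $\alpha, \alpha', \theta \in \mathbb{R}$ are dense in $C(I)$.

By the first property, the substitution
\begin{equation*}
  u_q = \frac{\sigma(x_q) - \sigma(0)}{\sigma(1) - \sigma(0)}, \qquad q = 1, \ldots, d,
\end{equation*}
is a homeomorphism of $I^d$, so it preserves the density of (\ref{eq:ridge}). By the second, each $\phi_q(u_q)$ can be approximated by a function $\alpha_q \sigma(x_q - \theta_q) + \alpha_q'$. After that, each $H_p$ can be approximated in the same way on the range of its argument, once this range is mapped affinely into $I$. All the affine changes are absorbed by the trainable parameters of the second layer and the output layer. This proves (d).
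\end{proof}

The lower bound needs both the smoothness of $\sigma$ and the restriction to two hidden layers.

\begin{theorem} \label{thm:one}
For every $d \ge 2$ there is a model of each of the following kinds which is dense in $C(I^d)$ and whose only trainable parameter is one threshold of the first layer:
\begin{enumerate}
  \item[(a)] a model with three hidden layers of $d+1$, $d(2d+1)$ and $2d+1$ neurons and a computable $C^\infty$ activation function;
  \item[(b)] a TLFN model with layers of $d(2d+1)+1$ and $2d+1$ neurons and a locally Lipschitz activation function.
\end{enumerate}
\end{theorem}

\begin{proof}
By the Kolmogorov theorem~\cite{K57} in the form due to Fridman~\cite{F67}, there are Lipschitz functions $\phi_{pq}$ on $I$ such that every $f \in C(I^d)$ can be written as
\begin{equation} \label{eq:Kolmogorov}
  f(\mathbf{x}) = \sum_{p=1}^{2d+1} g_p \left( \sum_{q=1}^{d} \phi_{pq}(x_q) \right)
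\end{equation}
with continuous $g_p$. Number the pairs $(p,q)$ as $(p(i), q(i))$, $i = 1, \ldots, d(2d+1)$.

(a) Apply Step 3 of the previous proof with $m = 2d+1$, $n = d(2d+1)$ and $s_p = 0$. Take $c_{pi} = p$ if $p(i) = p$, and $c_{pi} = 0$ otherwise, so that $\kappa_p = pd$. By (\ref{eq:Kolmogorov}) and polynomial approximation, the functions (\ref{eq:storage}) are dense. Since $\sigma(x_q) = x_q$ and $\sigma(x_1 + R) = R$, they coincide with
\begin{equation*}
  \sum_{p=1}^{2d+1} \sigma \left( \sum_{i=1}^{n} c_{pi} \, \sigma \bigl( \sigma(x_{q(i)}) + \sigma(x_1 - \theta) + 2i \bigr) \right), \qquad \theta = -R.
\end{equation*}

(b) Apply Step 3 with $m = 2d+1$, $n = 1$, $q(1) = 1$, $c_{p1} = p$ and $s_p = \sum_q \phi_{pq}(x_q)$. The functions (\ref{eq:storage}) with $\psi_1 = 0$ are dense. All $\kappa_p$ are positive, so $\sigma$ vanishes on $(-\infty, -1]$ and (\ref{eq:storage}) uses it only on $[0, \infty)$. Add to $\sigma$ a Lipschitz function supported in $(-\infty, -1]$ which agrees with translates of the functions $\phi_{pq}$ on disjoint closed unit intervals. Then (\ref{eq:storage}) remains valid, and each $\phi_{pq}(x_q)$ is the output of a fixed neuron of the first layer.
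\end{proof}

\begin{remark}
By Theorem~\ref{thm:main}, the least number of trainable parameters in a dense TLFN model with a $C^\infty$ activation function is $d-1$ in $L^r(I^d)$. In $C(I^d)$ it is $d-1$ or $d$. The value $d-1$ could occur there only if the parameters belonged to $d-1$ different neurons of the first layer and everything else were fixed. We have not excluded this case. We also do not know whether the exponential values of $m$ in parts (c) and (d) are necessary.
\end{remark}

\begin{remark}
The activation functions in parts (b) and (c) of Theorem~\ref{thm:main} cannot be sigmoidal. If $\sigma$ is bounded and $e_1, \ldots, e_m$ are fixed, then the functions (\ref{eq:tlfn}) have uniformly bounded oscillation and are not dense. Together with part (a), this shows that a dense TLFN model with a smooth sigmoidal activation function, as in~\cite{GI18}, has at least $d$ trainable parameters.
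\end{remark}

\begin{remark}
Steps 1 and 2 use nothing about the fixed neurons except that their outputs are smooth. These outputs may therefore come from a fixed smooth network of any depth. In particular, for $d \ge 2$ a network of fixed size with a $C^\infty$ activation function is never dense if only its last hidden layer and its output layer are trained.
\end{remark}

\begin{remark}
If only thresholds are trainable, the lower bound $d-1$ in $C(I^d)$ holds already for $\sigma \in C^1(\mathbb{R})$. The theorem of Vitushkin and Henkin~\cite{VH67} states that for fixed $C^1$ functions $h_1, \ldots, h_m$ of two variables, the sums $\sum_p g_p(h_p)$ with continuous $g_p$ are nowhere dense among the continuous functions on a closed disk. If at most $d-2$ thresholds of the first layer are trainable, take a disk in $I^d$ orthogonal to the weights of the corresponding neurons. On this disk every function of the model is such a sum. In view of Theorem~\ref{thm:one}(b), for $d \ge 3$ one trainable threshold is thus enough for a suitable locally Lipschitz activation function, but for no continuously differentiable one.
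\end{remark}

\end{document}
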